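# Optimal Rank Guarantees for Mixed Dilated Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The ability of a convolutional arithmetic circuit to model dependencies between two parts of its input is measured by a matricization rank. Cohen, Tamari and Shashua showed that interconnecting two dilated convolutional networks raises this rank for a specially chosen partition of the input. We determine how far interconnection can raise it for all partitions at once. Consider networks with $N=2^L$ inputs and $r$ channels per layer, and write ranks as $r^\kappa$. The best exponent that a sum of dilated networks can guarantee on every balanced partition is $\Theta(N\log L/L)$. With interconnections it is $\Theta(N/\sqrt L)$, and no number of networks or connections does better. We obtain tight bounds for every other partition size as well. We then determine the cost of reaching this limit: $\Theta(L\log L)$ convolutional layers in total are necessary and sufficient, and the least number of connection points is $\sqrt L$ up to powers of $\log L$. The main tool is an adaptive isoperimetric inequality on the Boolean cube that uses only a constant number of orderings of the coordinates.

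## 1 Introduction

A network of limited size favors some dependencies among its inputs over others. For convolutional arithmetic circuits this can be quantified. The network computes a tensor, and the rank of its matricization with respect to a set $I$ of input positions is the number of products needed to separate $I$ from its complement. Cohen and Shashua (2017) used these ranks to show that pooling geometry selects the partitions on which a network is strong.

Connectivity offers a way to combine several geometries. Cohen, Tamari and Shashua (2018), henceforth CTS, showed that two interconnected dilated networks can emulate exponentially many *hybrid trees*. They found a set $I$ on which one hybrid has almost twice the rank exponent of either constituent, and deduced an almost quadratic gap in width. Since the ensemble of hybrids is so large, one may hope that enough mixing leaves no weak partition. This paper determines to what extent that is true, and at what cost.

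Ranks for a single tree are now well understood. Levine et al. (2018) related them to minimal cuts, and Buczyńska (2018) computed them exactly for generic tree tensor networks of constant bond dimension. Outside the dilated family, overlapping receptive fields raise ranks (Sharir and Shashua, 2018), and polynomial-size multilinear circuits over a suitable field can have full rank on every balanced partition (Raz and Yehudayoff, 2008). These results do not say what a mixture of dilated networks can guarantee, and we know of no earlier tight bound for that problem.

We write time lags in binary, so that $I$ becomes a subset of the Boolean cube. A dilated network then queries the coordinates in a fixed order, while a hybrid tree chooses the order adaptively. Sums of networks turn out to be governed by edge isoperimetry. Mixtures reach the larger scale of vertex isoperimetry, and go no further.

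## 2 Summary of Our Analysis and Contributions

Sec. 4 describes arbitrary ways of interconnecting dilated networks. A point at which layers merge is called a *junction*. Sec. 5 bounds the ranks of the resulting decompositions by counts of subcubes. Sec. 6 contains our theorems. For balanced partitions they read as follows.

| Architecture | Best exponent guaranteed on all balanced partitions |
|---|---|
| $m$ interconnected networks | at most $2N^{1-1/m}$ |
| Sum of any number of networks | $\Theta(N\log L/L)$ |
| At most $t\le\sqrt L$ junctions | $N(t+1)/L$, up to powers of $\log L$ |
| Any mixture | $\Theta(N/\sqrt L)$ |

Our main contributions are these:

- **The limit of mixing.** For sets of size $n=N2^{-\lambda}\le N/2$, the best guaranteed exponent is $\Theta(n(\lambda+\log L)/L)$ without junctions and $\Theta(n\sqrt{\lambda/L})$ with them (theorems 1–3).
- **An architecture of optimal size.** One network with $O(L\log L)$ layers attains the limit for all $n$ simultaneously, and this many layers are necessary (theorems 3 and 4). Its construction and analysis are the central part of the paper.
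- **The value of a connection.** One junction can multiply the exponent of a particular set by $\Theta(L/\log L)$, which is the most possible (corollary 1). Reaching the limit on all sets takes about $\sqrt L$ junctions (theorem 5).

## 3 Preliminaries

Throughout, $L\ge4$, $N=2^L$, $[L]=\{1,\dots,L\}$ and $Q=\{0,1\}^L$. We write $\log$ for the binary logarithm, and all implied constants are absolute. An *index set* is a set $I\subset Q$ of size $1\le n\le N/2$. We put $\mu=n/N$ and $\lambda=\log(1/\mu)$. For a tensor $\mathcal A$ with modes indexed by $Q$, the matricization $[\![\mathcal A]\!]_I$ has the modes in $I$ as rows and the other modes as columns.

For $J\subset[L]$, a *$J$-cube* is obtained by fixing the coordinates outside $J$. An $\{i\}$-cube is called an *$i$-pair*. A cube is *split* if it meets both $I$ and its complement. Let $E_i(I)$ be the number of split $i$-pairs, and let $E(I)=\max_iE_i(I)$.

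The indicator $f$ of $I$ has a Fourier expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\sum_S\hat f(S)^2=\mu$. Set
$$F_{\ge k}=\sum_{|S|\ge k}\hat f(S)^2,\qquad F_d=\sum_{d\le|S|<2d}\hat f(S)^2 .$$
For $i\in B\subset[L]$, the restriction of $f$ to the $B$-cube through $x$ has the following Fourier coefficient at $\{i\}$:
$$c_{B,i}(x)=\sum_{S:\,S\cap B=\{i\}}\hat f(S)\chi_{S\setminus\{i\}}(x).$$
That cube contains at least $2^{|B|}|c_{B,i}(x)|$ split $i$-pairs. Parseval's identity gives $\sum_{i\in B}c_{B,i}(x)^2\le1$. Expectations over $x$ are uniform on $Q$.

We use four classical results.

- **Edge isoperimetry** (Harper, 1964): $\sum_iE_i(I)\ge n\lambda$.
- **The KKL theorem** (Kahn, Kalai and Linial, 1988): $E(I)=\Omega(n\log L/L)$.
- **Bonami's inequality** (see O'Donnell, 2014, ch. 9): $\sum_S3^{-|S|}\hat f(S)^2\le\mu^{3/2}$.
- **Tail bounds** (Hoeffding, 1963): a binomial or hypergeometric variable $X$ with mean $\eta$ satisfies $\Pr[X\ge y]\le(e\eta/y)^y$ for $y>\eta$. A binomial variable with $k$ trials satisfies $\Pr[X\le\eta-a]\le e^{-2a^2/k}$ for $a\ge0$.

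## 4 Dilated Convolutional Networks

### 4.1 Dilations and Subcubes

As in the rank analysis of CTS, we consider size-2 convolutions with the product operator. A layer of *direction* $i$ has dilation $2^{i-1}$. It maps a sequence $(\mathbf h[\tau])_\tau$ to the $r$ channels
$$\langle\mathbf a^{\gamma},\mathbf h[\tau-2^{i-1}]\rangle\cdot\langle\mathbf b^{\gamma},\mathbf h[\tau]\rangle,\qquad\gamma\in[r].$$
A dilated network applies each of the $L$ directions once, in some order, to a sequence in $\mathbb R^{r_0}$. Its output depends on the inputs at lags $0,\dots,N-1$, which we identify with $Q$ through their binary digits. Once the directions in $J$ have been applied, each hidden vector that feeds the output has a $J$-cube as its receptive field.

### 4.2 Connection Schemes

**Definition 1.** A *scheme* $G$ is a finite directed multigraph whose vertices $v$ have labels $J(v)\subset[L]$, such that:

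- exactly one vertex, the source, has label $\emptyset$, and exactly one, the sink, has label $[L]$;
- each edge adds one element to the label, called the direction of the edge;
- every vertex lies on a path from the source to the sink.

Edges are called *layers*. The *level* of $v$, and of the layers entering it, is $|J(v)|$. The *breadth* $m$ is the largest number of layers in one level. A *junction* is a vertex other than the sink with at least two incoming layers.

The source holds the input, and every other vertex concatenates the outputs of its incoming layers. The network outputs a linear combination of the channels at the sink. Its *width* is $W=mr$.

Schemes without junctions compute sums of dilated networks, and every such sum arises in this way. The mixed network of CTS consists of two paths glued at some vertices. Their exchange of channels is the special case in which a layer reads only half of the concatenated channels.

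## 5 Mixed Tensor Decompositions

The output is multilinear in the $N$ inputs. Let $\mathcal A$ be its coefficient tensor. This is the grid tensor of CTS with the standard basis as discretizers, and any spanning discretizers give the same ranks.

To compute $\mathcal A$, attach a list of tensors to each pair $(v,C)$, where $C$ is a $J(v)$-cube. At the source the list is the standard basis of $\mathbb R^{r_0}$. A layer $u\to v$ of direction $i$ divides $C$ into halves $C_0,C_1$ along coordinate $i$. It contributes to the list at $(v,C)$ the tensors
$$\psi_0^\gamma\otimes\psi_1^\gamma,\qquad\gamma\in[r],$$
where $\psi_a^\gamma$ is a linear combination of the list at $(u,C_a)$. Finally, $\mathcal A$ is a linear combination of the list at the sink. The coefficients are the *weights*. Following CTS we let them depend on $C$, and we call them *shared* when they do not.

**Definition 2.** The *rank exponent* $\kappa_G(I)$ is the largest $\kappa$ such that, for every $r\ge2$, some input dimension and weights give $\operatorname{rank}[\![\mathcal A]\!]_I\ge r^\kappa$. The *guaranteed exponent* is $\kappa_G^*(n)=\min_{|I|=n}\kappa_G(I)$.

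**Definition 3.** A *hybrid tree* of $G$ has root $(\text{sink},Q)$. Each node $(v,C)$ with $v$ not the source chooses an incoming layer $u\to v$, and has children $(u,C_0)$ and $(u,C_1)$. Let $s_G(I)$ be the largest number of split nodes in a hybrid tree. Let $p_G(I)$ be the largest number of split nodes of level one.

A hybrid tree is a decision tree that queries all $L$ coordinates. Thus $2p_G(I)/N$ is the best probability, among the query strategies that $G$ allows, that $f$ is still undetermined before the last query.

**Claim 1.** *Let $G$ be a scheme of width $W$.*

*(a) If $r_0\ge r$, almost all weights give $\operatorname{rank}[\![\mathcal A]\!]_I\ge r^{p_G(I)}$ for all $I$ simultaneously. If $r_0\ge rL$, so do almost all shared weights.*

*(b) All weights give $\operatorname{rank}[\![\mathcal A]\!]_I\le W^{\min\{s_G(I),\,n\}}$.*

*(c) If $G$ has no junctions, all weights give $\operatorname{rank}[\![\mathcal A]\!]_I\le W^{2E(I)}$.*

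The proof, in app. A.1, adapts the pair construction of CTS, the recursion of Cohen and Shashua (2017), and the standard cut bound for tensor networks. Letting $r$ grow, we get
$$p_G(I)\le\kappa_G(I)\le\min\{s_G(I),n\},$$
and $\kappa_G(I)\le2E(I)$ in the absence of junctions. All our bounds pass through claim 1, so they also hold at each finite width and under weight sharing.

Call $B\subset[L]$ *available* if some vertex with label $B$ can be reached from the source by a path starting with direction $i$, for every $i\in B$. One junction suffices to make any non-empty set available. A hybrid tree can descend to that vertex and then choose the best $i$ separately in each $B$-cube. Hence
$$\frac{p_G(I)}N\ \ge\ \mathbb E_x\max_{i\in B}|c_{B,i}(x)|\qquad\text{for every available }B.\tag{1}$$
For $B=\{i\}$ the right side is at least $\mathbb E\,c_{\{i\},i}^2=\sum_{S\ni i}\hat f(S)^2$. If all singletons are available, averaging over $i$ gives
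$$\frac{p_G(I)}N\ \ge\ \frac dL\,F_{\ge d}.\tag{2}$$

## 6 Rank Analysis

### 6.1 Sums of Networks

We first determine what is possible without connectivity.

**Theorem 1.** *The largest value of $\kappa^*_G(n)$ over schemes without junctions is $\Theta(n(\lambda+\log L)/L)$.*

*Proof sketch (complete proof in app. A.2).* By claim 1, the best sum has exponent between $E(I)$ and $2E(I)$. Edge isoperimetry and KKL bound $E(I)$ from below. The tribes of Ben-Or and Linial (1990) match that bound. ∎

CTS obtain expressive efficiency by comparing exponents at one index set, where their ratio approaches 2. The next corollary gives the largest possible ratio when the competing sum may use any dilation orders.

**Corollary 1.** *The largest ratio, over all $I$, between the best exponent of a scheme and the best exponent of a scheme without junctions is $\Theta(L/\log L)$. One junction suffices to attain this order. Almost all functions of that scheme, with $r_0\ge r$, require width $r^{\Omega(L/\log L)}$ from any sum of dilated networks.*

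### 6.2 The Limit of Mixing

An unrestricted mode tree can pair each point of a given $I$ with a point outside it, reaching exponent $n$. Mixtures of dilated networks fall short of this.

**Theorem 2.** *Let $I$ consist of $n$ points of smallest Hamming weight. For every scheme of width $W$ and all weights,*
$$\operatorname{rank}[\![\mathcal A]\!]_I\le W^{O(n\sqrt{\lambda/L})}.$$

*Proof sketch (complete proof in app. A.3).* A node can be split only if its fixed coordinates have weight close to the threshold defining $I$. The number of such nodes does not depend on the query order, and it decays geometrically with the level. ∎

Before constructing an optimal scheme, we give an explicit one that shows why $N/\sqrt L$ can be reached. Take the baseline path with labels $\emptyset,[1],\dots,[L]$. For each $i\ge2$, add a path from the source to the baseline vertex $[i]$, with directions $i,1,\dots,i-1$.

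**Claim 2.** *This scheme has $p_G(I)\ge N/(6\sqrt L)$ whenever $|I|=N/2$.*

*Proof.* We use a martingale argument in the spirit of Cleve and Impagliazzo (1993). Let $M_i$ be the mean of $f$ on the $[i]$-cube through a random $x$. Then $M_L,\dots,M_0$ is a martingale from $1/2$ to $f(x)$. Its step size $|M_{i-1}-M_i|=|c_{[i],i}(x)|$ is known before $x_i$ is revealed.

Stop just before the first step of size at least $\eta=1/\sqrt{12L}$. The stopped martingale has variance at most $L\eta^2=1/12$. If it never stops, it ends at distance $1/2$ from its start. So it stops with probability at least $2/3$.

Let the hybrid tree descend the baseline and, on stopping at $[i]$, take the path whose first direction is $i$. It has at least $\frac23\eta N\ge N/(6\sqrt L)$ split pairs. ∎

This scheme has $\Theta(L^2)$ layers, because each postponed coordinate needs its own path. Our central theorem removes almost all of that cost and covers sets of every size.

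**Theorem 3.** *For every $L$ there is a scheme $G$, with $O(L\log L)$ layers and breadth at most $96L$, such that for every index set $I$ and every real $k\ge1$,*
$$p_G(I)=\Omega\big(N\sqrt{k/L}\;F_{\ge k}\big).$$
*In particular, $p_G(I)=\Omega(n\sqrt{\lambda/L})$. The largest guaranteed exponent over all schemes is therefore $\Theta(n\sqrt{\lambda/L})$.*

*Proof sketch (complete proof in app. A.4).* Given an ordering of the directions, merge them in pairs as in a knockout tournament. This makes all dyadic blocks of the ordering available. We use 24 pairs of random orderings.

To detect Fourier weight at degree about $d$, view the blocks of size about $(L/d)^{2/3}$ in a pair of orderings as rows and columns. One partition alone is insufficient for our argument: the large coefficients may lie in a few rows that vary with $x$, while (1) requires choosing the row in advance. Two partitions overcome this, since few coordinates lie in both a few rows and a few columns. This converts a lower bound on the correlation between row and column coefficients into a lower bound on their maxima. ∎

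The inequality has the same shape as the bound of Eldan, Kindler, Lifshitz and Minzer (2022) on the expected square root of sensitivity, which implies the isoperimetric inequality of Talagrand (1993). We borrow their use of restrictions, dyadic degree ranges and hypercontractivity. The row–column step is a sparse version of the planar inequality of Loomis and Whitney (1949). Our setting adds two requirements: a sensitive coordinate must be selected before it is read, and the restrictions must come from a few orderings fixed independently of $f$.

### 6.3 The Cost of Reaching the Limit

The number of layers in theorem 3 is optimal, even for a weaker guarantee.

**Theorem 4.** *A scheme with $\kappa_G^*(N/2)\ge N/L$ has at least $L\ln(L/\lceil\log L\rceil)$ layers. A scheme of breadth $m$ has $\kappa_G^*(N/2)\le2N^{1-1/m}$.*

*Proof.* Suppose that no label of level $j$ contains $i$. Then no label of a lower level does. The set $I=\{x:x_i=0\}$ therefore splits only nodes above level $j$, and $s_G(I)<N2^{-j}$.

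Under the first hypothesis, the labels of each level $j\ge\lceil\log L\rceil$ must thus cover $[L]$. That level has at least $L/j$ layers, and we sum over $j$. For the second assertion take $j=\lceil L/m\rceil-1$. The labels of that level cover at most $mj<L$ coordinates. ∎

In particular, a mixture of two networks always has a balanced partition with exponent at most $2\sqrt N$. Our last theorem allows any number of networks and counts junctions.

**Theorem 5.** *Let $\kappa_t$ be the supremum of $\kappa^*_G(N/2)$ over schemes with at most $t$ junctions, of any in-degrees. Then*
$$\Omega\Big(\min\Big\{\frac{t+1}{L\log L},\frac1{\sqrt L}\Big\}\Big)\le\frac{\kappa_t}N\le O\Big(\min\Big\{\frac{(t+1)\log^4L}{L},\frac1{\sqrt L}\Big\}\Big).$$

*Proof sketch (complete proof in app. A.5).* For the upper bound we apply tribes to parities of groups of coordinates. The groups are chosen so that each junction has seen either all the parities or none, which makes adaptivity useless. For the lower bound we place junctions at random sets that isolate every Fourier character of low degree. ∎

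## 7 Conclusion

Interconnection raises the exponent guaranteed on balanced partitions from order $N\log\log N/\log N$ to order $N/\sqrt{\log N}$, and no further. Reaching this limit multiplies the number of layers of a single network by only $\Theta(\log\log N)$. A single junction can give the largest possible gain on one partition, but the optimal guarantee takes about $\sqrt{\log N}$ of them.

Our analysis, like the rank analysis of CTS, assumes the product operator and one use of each dilation along a path. The scheme of theorem 3 is random and our constants for it are very large, whereas the larger scheme of claim 2 is explicit and has a small constant. Finding an explicit scheme of optimal size, and closing the gap of powers of $\log L$ in theorem 5, remain open.

## Appendix A. Deferred Proofs

### A.1 Proof of Claim 1

**(a)** Minors are polynomials in the weights, and there are finitely many index sets. It therefore suffices to find one suitable weight setting for each $I$.

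Fix a hybrid tree $H$ with $p_G(I)$ split pairs. At each pair of $H$, let the chosen layer produce $\mathbf e_\gamma\otimes\mathbf e_\gamma$ for $\gamma\in[r]$. The higher nodes sum these and multiply the sums, using one channel each. The output is
$$\bigotimes_{\text{pairs of }H}\ \sum_{\gamma=1}^r\mathbf e_\gamma\otimes\mathbf e_\gamma.\tag{3}$$
Its matricization is, up to permutations, a Kronecker product. A split pair contributes rank $r$ and any other pair contributes rank one, so the rank is $r^{p_G(I)}$.

For shared weights, index $rL$ input coordinates by $[L]\times[r]$. Let each level-one layer of direction $i$ produce $\mathbf e_{(i,\gamma)}\otimes\mathbf e_{(i,\gamma)}$ for $\gamma\in[r]$. In every higher layer, let the first channel multiply the sums of its two input lists, and let the other channels vanish. Sum the list at the sink.

By induction on the level, the output is a sum over all hybrid trees of tensors of the form (3), in which each pair is tagged by its direction. Restrict each mode $x$ to the indices tagged by the direction of the pair containing $x$ in $H$. Only trees with the same pairs as $H$ survive. The resulting subtensor is a positive multiple of (3).

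**(b)** In each mode, the level-one layers use at most $W$ vectors. So $\mathcal A$ lies in a tensor product of spaces of dimension at most $W$, and its rank is at most $W^n$.

Let $s(v,C)$ be the largest number of split nodes in a hybrid subtree rooted at $(v,C)$. We show by induction that every linear combination of the list at $(v,C)$ has rank at most $W^{s(v,C)}$ with respect to $I\cap C$. If $C$ is not split, the rank is at most one. Otherwise the combination is a sum of at most $W$ tensor products. A product coming from $u\to v$ has rank at most $W^{s(u,C_0)+s(u,C_1)}\le W^{s(v,C)-1}$, as required.

**(c)** The output is a sum of at most $m$ tensors, each computed along one path. Consider a path with directions $i_1,\dots,i_L$, and its tree of cubes. An entry of its tensor is a sum over channel indices $\gamma_C\in[r]$, one for each interior node $C$. Each summand is a product of an output weight and of factors that depend on the indices of one parent and one child. The index of a leaf is the tensor index in its mode.

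Color the nodes with two colors, so that leaves are colored by membership in $I$. Suppose that $k$ nodes have a child of a different color. After fixing their indices, each factor involves free indices of only one color, so the remaining sum has rank at most one. The tensor therefore has rank at most $r^k$.

To choose the coloring, draw $z\in Q$ uniformly. Represent each $J$-cube by its point that agrees with $z$ on $J$, and give the cube the color of that point. The representatives of the children of a level-$l$ node form an $i_l$-pair containing the representative of the node. There are $2E_{i_l}(I)$ points in split $i_l$-pairs, and each is a level-$l$ representative with probability $2^{-l}$. Hence
$$\mathbb E\,k\le\sum_l2^{1-l}E_{i_l}(I)\le2E(I).$$
Summing over paths gives rank at most $mr^{2E(I)}\le W^{2E(I)}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

A sum of $L$ paths with distinct first directions has $p_G(I)=E(I)$. Edge isoperimetry and KKL give $E(I)=\Omega(n(\lambda+\log L)/L)$, which is the lower bound.

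For the upper bound, fix disjoint sets of $w$ coordinates, called tribes. Let $T_k$ be the set of points that are all ones on at least one of the first $k$ tribes. Then
$$E(T_k)\le N2^{-w},\qquad|T_{k+1}\setminus T_k|\le N2^{-w}.$$
Take the largest $w$ with $w2^w\le L/(4\mu)$, so that $1\le w<L$. For $k=\lfloor L/w\rfloor$ we have $k2^{-w}\ge2\mu$, and $T_k$ has density at least $1-e^{-2\mu}\ge\mu$.

Since $T_0=\emptyset$, there is a set $I$ of size $n$ with $T_j\subset I\subset T_{j+1}$ for some $j$. It has $E(I)\le2N2^{-w}$. Maximality of $w$ gives $2^{-w}<8\mu(w+1)/L$, and also $w+1\le\lambda+\log L$. Thus
$$E(I)\le16\,n(\lambda+\log L)/L.\tag{4}$$
Claim 1(c) completes the proof of theorem 1.

For the corollary, every scheme has exponent at most $n$, while the sum above has exponent $\Omega(n\log L/L)$. So the ratio is $O(L/\log L)$.

Conversely, take the largest $w$ with $w2^{w-1}\le L$. Put $k=2^{w-1}$ and $I=T_k$, so that $|I|\le N/2$. Make available a set $B$ containing one coordinate of each tribe. With probability $(1-1/k)^{k-1}\ge1/e$, exactly one tribe is all ones outside $B$. In that case $f$ equals a single coordinate on the $B$-cube, and the maximum in (1) is $1/2$. Hence $p_G(I)\ge N/(2e)$, whereas $E(I)\le N2^{-w}=O(N\log L/L)$. Parts (a) and (c) of claim 1 give both the ratio and the width bound. ∎

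### A.3 Proof of Theorem 2

If $\lambda>L/576$, the bound $W^n$ suffices. So assume $\lambda\le L/576$.

Let $h\le L/2$ be the largest Hamming weight in $I$, and put $\Delta=L/2-h$. The tail bound gives $2^{-\lambda}\le e^{-2\Delta^2/L}$. Hence $\Delta\le\sqrt{\lambda L}\le L/24$.

In any hybrid tree, the nodes of level $j$ correspond bijectively to the strings of $L-j$ answers leading to them. If the answers have weight $y$, the cube contains points of weights $y,\dots,y+j$. It can be split only if $h-j\le y\le h$. So level $j$ has at most $\sum_{a=0}^j\binom{L-j}{h-a}$ split nodes.

The ratio $\binom{L-j}{h-a}/\binom Lh$ is the probability that a random string of weight $h$ begins with $a$ ones followed by $j-a$ zeros. It is at most
$$\min\{(h/L)^a,(1-h/L)^{j-a}\}\le(3/4)^{j/2}.$$
Consequently
$$s_G(I)\le\binom Lh\sum_{j\ge1}(j+1)(3/4)^{j/2}\le55\binom Lh.$$

Let $k=\lceil\sqrt{L/\lambda}\,\rceil$. Then $k\le2\sqrt{L/\lambda}$ and $\Delta+k\le3\sqrt{\lambda L}\le L/8$. For $1\le a\le k$,
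$$\frac{\binom L{h-a}}{\binom L{h-a+1}}=\frac{h-a+1}{L-h+a}\ge1-\frac{4(\Delta+k)}L\ge1-12\sqrt{\lambda/L}\ge e^{-24\sqrt{\lambda/L}}.$$
All points of weight below $h$ lie in $I$, so $n\ge\sum_{a=1}^k\binom L{h-a}\ge e^{-48}k\binom Lh$. Thus $s_G(I)=O(n\sqrt{\lambda/L})$, and claim 1(b) applies. ∎

### A.4 Proof of Theorem 3

We first assume that $L$ is a power of two.

**The orderings.** For each power of two $b\le L$, cut an ordering of $[L]$ into consecutive *blocks* of size $b$. Call a power of two $d\ge1$ *small* if $d\le2^{-65}L$. For small $d$, let $b$ be the largest power of two not exceeding $(L/d)^{2/3}$, and let $q=L/b$.

Given a pair of orderings, the size-$b$ blocks of the first are its *rows at scale $d$*, and those of the second are its *columns*. An element of $S\subset[L]$ is *isolated* if neither its row nor its column contains another element of $S$. For a set $U$ of rows and a set $V$ of columns, let $X(U,V)$ count the coordinates whose row is in $U$ and whose column is in $V$. App. B proves the following.

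**Claim 3.** *There are 24 pairs of orderings such that, at every small scale $d$:*

*(i) every $S$ with $d\le|S|<2d$ has at least $d/2$ isolated elements, on average over the pairs;*

*(ii) every pair satisfies $X(U,V)\le8L|U||V|/q^2+b^{1/4}(|U|+|V|)$ for all $U,V$.*

**The scheme.** For each of the 48 orderings, create a vertex for every block, with the block as its label. The blocks equal to $[L]$ are identified with the sink. Join the source to each singleton by one layer. Join each half of a larger block to that block by a path that adds the elements of the other half.

Each ordering uses $L(1+\log L)$ layers. The scheme is a union of $48L$ paths from source to sink, which bounds its breadth. Every block is available.

Fix $I$ and put $\pi=p_G(I)/N$. We prove in three stages that
$$F_d\le80\,\pi\sqrt{L/d}\qquad\text{for every small }d.\tag{5}$$

**Stage 1: smoothed coefficients.** Fix a pair of orderings, and let $R(i)$ be the row of $i$. Let $D$ be a random union of rows, each included independently with probability $\theta=1/(4d)$. Define
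$$\alpha_i(x)=\mathbb E_D\,c_{D\cup R(i),i}(x)=\sum_{S:\,S\cap R(i)=\{i\}}(1-\theta)^{\rho(S)-1}\hat f(S)\chi_{S\setminus\{i\}}(x),$$
where $\rho(S)$ is the number of rows meeting $S$.

The set $D\cup R(i)$ has the law of $D$ conditioned on $i\in D$. By Jensen's inequality and Parseval's identity, for every $x$,
$$\sum_i\alpha_i(x)^2\le\frac1\theta\,\mathbb E_D\sum_{i\in D}c_{D,i}(x)^2\le4d.\tag{6}$$

For a row $R$, put $A_R(x)=\max_{i\in R}|\alpha_i(x)|\le1$. For $i\in R$, the coefficient $c_{D\cup R,i}(x)$ is the average of $c_{R,i}$ over the $(D\cup R)$-cube through $x$. This averaging is the same for all $i\in R$. Convexity of the maximum and (1) therefore give
$$\mathbb E_xA_R(x)\le\mathbb E_x\max_{i\in R}|c_{R,i}(x)|\le\pi.$$
Let $\bar A(x)$ be the mean of $A_R(x)$ over the $q$ rows. Define $R'(i)$, $\rho'$, $\alpha_i'$, $A'_{R'}$ and $\bar A'$ in the same way from the columns. Then
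$$\mathbb E_x(\bar A+\bar A')\le2\pi.\tag{7}$$

**Stage 2: correlation of rows and columns.** Let $Z(x)=\sum_i\alpha_i(x)\alpha'_i(x)$. Orthogonality of characters gives
$$\mathbb E_xZ=\sum_S\hat f(S)^2(1-\theta)^{\rho(S)+\rho'(S)-2}\cdot\#\{\text{isolated elements of }S\}.$$
All terms are non-negative. When $|S|<2d$, the power of $1-\theta$ is at least $(1-\theta)^{4d-1}\ge1/4$. By claim 3(i), some pair of orderings satisfies
$$\mathbb E_xZ\ge dF_d/8.\tag{8}$$
We fix that pair.

**Stage 3: a pointwise bound.** Fix $x$, and let $U_y=\{R:A_R>y\}$ and $V_z=\{R':A'_{R'}>z\}$. By claim 3(ii),
$$Z\le\sum_iA_{R(i)}A'_{R'(i)}=\int_0^1\!\!\int_0^1X(U_y,V_z)\,dy\,dz\le8L\bar A\bar A'+b^{1/4}q(\bar A+\bar A').$$
Since $b>\frac12(L/d)^{2/3}$, we have $b^{1/4}q=Lb^{-3/4}\le2\sqrt{dL}$. Also $Z\le4d$, by (6) and the Cauchy–Schwarz inequality. Combining the two bounds, and bounding a minimum by a geometric mean,
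$$\begin{aligned}Z&\le\min\{4d,\,8L\bar A\bar A'\}+2\sqrt{dL}\,(\bar A+\bar A')\\&\le\sqrt{32dL\bar A\bar A'}+2\sqrt{dL}\,(\bar A+\bar A')\\&\le5\sqrt{dL}\,(\bar A+\bar A').\end{aligned}$$
Taking expectations and using (7) and (8) gives $dF_d/8\le10\pi\sqrt{dL}$. This is (5).

**Summing over degrees.** If a power of two $d$ is not small, (2) gives $F_d\le\pi L/d\le2^{33}\pi\sqrt{L/d}$. Summing over all powers of two $d>k/2$ yields
$$F_{\ge k}=O\big(\pi\sqrt{L/k}\big),$$
which is the first assertion.

For the second, take $k=\max\{1,\lambda/8\}$. If $\lambda\le8$, then $F_{\ge k}=\mu(1-\mu)\ge\mu/2$. Otherwise Bonami's inequality gives
$$\sum_{|S|<k}\hat f(S)^2\le3^{\lambda/8}\mu^{3/2}\le2^{-\lambda/4}\mu\le\mu/4.$$
In both cases $F_{\ge k}\ge\mu/2$, so $\pi=\Omega(\mu\sqrt{\lambda/L})$. Theorem 2 supplies the matching upper bound on the guaranteed exponent.

**General $L$.** Add dummy coordinates up to the next power of two, with $f$ independent of them. Build the scheme above, intersect its labels with $[L]$, and contract all layers with dummy directions. The result is a scheme covered by at most $96L$ paths, in which every non-empty set $B\cap[L]$ coming from a block $B$ is available.

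The coefficient $c_{B,i}$ vanishes for dummy $i$ and equals $c_{B\cap[L],i}$ otherwise. So $\pi$, computed in the contracted scheme, is at least the right side of (1) for every block. This is the only property of the scheme that the analysis used. ∎

### A.5 Proof of Theorem 5

**Upper bound.** By theorem 2 we may assume that $t+1\le\sqrt L$. We may also assume that $L$ is large.

Start with $U=[L]$. While some junction label meets $U$ in a non-empty set of size less than $L/(2(t+1))$, delete that label's elements from $U$. Each junction is used at most once, so in the end $|U|\ge L/2$. Call a junction or the sink *live* if its label meets $U$. Every live label contains at least $L/(2(t+1))$ elements of $U$.

Color $U$ independently and uniformly with $K=\lfloor L/(4(t+1)\ln L)\rfloor$ colors. A given live label misses a given color with probability at most $L^{-2}$. There are at most $(t+1)K\le L$ such events, so we can fix a coloring in which every live label contains all colors. Put $j_0=\lceil\log L\rceil$. For large $L$ we have $K>j_0$, so all live vertices lie above level $j_0$.

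Let $y(x)\in\{0,1\}^K$ list the parities of $x$ on the color classes. By (4), there is a set $I'$ containing half of $\{0,1\}^K$ with $E(I')\le\varepsilon2^K$, where $\varepsilon=8(1+\log K)/K$. Take $I=y^{-1}(I')$.

On any cube $C$ with a live label, $y$ is uniformly distributed. Hence $|I|=N/2$, and $C$ contains at most $\varepsilon|C|$ split pairs in each direction. Cubes whose labels miss $U$ are never split.

Fix a hybrid tree. For each node of level at most $j_0$, call its lowest live ancestor an *anchor*. Let $(v,C)$ be an anchor. Follow its chosen layer backwards through vertices of in-degree one, until reaching the source or a junction. All descendants of the anchor follow this path. Its endpoint is not live, since otherwise the node defining the anchor would have a lower live ancestor. So the label of the endpoint misses $U$, and nodes at or below it are neither live nor split.

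It follows that distinct anchors have disjoint cubes. It also follows that the split level-$j$ descendants of an anchor all have the same label. Each of them contains a split pair in one of the $j$ directions of that label, so there are at most $j\varepsilon|C|$ of them. Fewer than $N2^{-j_0}$ nodes lie above level $j_0$. Therefore
$$s_G(I)\le N/L+j_0^2\varepsilon N=O\big(N(t+1)\log^4L/L\big).$$

**Lower bound.** Let $D$ be the largest power of two not exceeding $\min\{\sqrt L,\ 1+t/(401\ln L)\}$. For each power of two $d<D$, sample $k_d=\lceil400d\ln L\rceil$ independent sets $B$, including each coordinate independently with probability $1/(2d)$.

Fix $S$ with $d\le|S|<2d$. Then $|S\cap B|=1$ with probability at least $1/(2e)$. By Markov's inequality, $|B|>8L/d$ with probability at most $1/16$. So with probability at least $1/9$, the set $B$ has size at most $8L/d$ and meets $S$ exactly once. Fewer than $k_d/18$ samples do so with probability at most $e^{-k_d/162}<L^{-2d}$. There are at most $L^{2d}$ sets $S$, so we can fix samples for which this failure occurs for none of them.

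Make every non-empty sampled set available. This uses at most $401(D-1)\ln L\le t$ junctions. Make the singletons available too, which needs no junction.

Let $|I|=N/2$ and $\pi=p_G(I)/N$. By averaging, for each $d$ some sampled set $B$ of size at most $8L/d$ satisfies
$$\frac{F_d}{18}\le\sum_{S:\,|S\cap B|=1}\hat f(S)^2=\mathbb E_x\sum_{i\in B}c_{B,i}^2\le\sqrt{|B|}\;\mathbb E_x\max_{i\in B}|c_{B,i}|\le\pi\sqrt{8L/d}.$$
Here we used that $\sum_ic_{B,i}^2$ is at most one, and hence at most its square root. Summing over $d$ and applying (2),
$$\tfrac14=F_{\ge1}\le O(\pi\sqrt L)+\pi L/D=O(\pi L/D).$$
Thus $\pi=\Omega(D/L)$, which is the stated bound. ∎

## Appendix B. Existence of the Orderings

We prove claim 3 by the usual union bounds for random expanders. If $L<2^{65}$ there is no small scale and nothing to prove. Otherwise choose 48 independent uniform orderings.

**Property (i).** Fix a small $d$ and a set $S$ of size $s\in[d,2d)$. Reveal the positions of its elements one at a time, in each ordering in turn. A step is a *collision* if the element lands in a size-$b$ block already occupied by $S$. Given the past, this has probability at most $2sb/L\le4(s/L)^{1/3}$. The probability of at least $6s$ collisions in the $48s$ steps is therefore at most
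$$2^{48s}\big(4(s/L)^{1/3}\big)^{6s}=\big(2^{60}(s/L)^2\big)^s.$$
Each collision spoils the isolation of at most two elements. So with fewer than $6s$ collisions, the 24 pairs have at least $12s$ isolated elements in total, as required.

There are at most $(eL/s)^s$ sets of size $s$, and $s/L\le2^{-64}$. Since $s$ determines $d$, property (i) fails with probability at most $\sum_{s\ge1}(e/16)^s<1/3$.

**Property (ii).** Fix a pair and a small scale, so that $b\ge2^{43}$ and $q\ge L^{1/3}$. By symmetry, consider non-empty $U,V$ with $|V|\le|U|=u$. The variable $X(U,V)$ is hypergeometric, with mean $\eta=Lu|V|/q^2\le u^2b/q$.

Put $y=8\eta+b^{1/4}u$ and $z=\ln(y/(e\eta))\ge1$. Since $y\ge u$, we have $z\ge\ln(q/u)-\ln b-1$. Hence $\ln(eq/u)\le z(\ln b+3)$. As $b^{1/4}\ge5(\ln b+3)$, the tail bound gives
$$\Pr[X(U,V)\ge y]\le e^{-b^{1/4}uz}\le(eq/u)^{-5u}.$$
For a given $u$ there are at most $(eq/u)^{2u}$ choices of $(U,V)$. Also $(eq/u)^u\ge eq$ for $1\le u\le q$. So the failure probability for this pair and scale is at most $2q(eq)^{-3}\le q^{-2}\le L^{-2/3}$.

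Summing over 24 pairs and at most $\log L$ scales gives less than $1/3$. Both properties therefore hold together with positive probability. ∎
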